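# Minimal realization of convolutional layers as 2-D systems is ∃ℝ-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional layer can be written as a 2-D Roesser system, and the number of states sets the size of the matrix inequalities used to analyze it. How to realize a 2-D system with the fewest states has been an open question since the 1970s. This paper determines the complexity of that problem. Given any system of integer polynomial equations, we construct a layer with a $3\times2$ kernel and a realization of it. One state can be saved, with coefficients in a given ring, exactly when the equations have a solution in that ring. Minimal realization is therefore complete for the existential theory of the reals, and it is undecidable over the integers. It is NP-hard already for $2\times2$ kernels, and it is also NP-hard for the Fornasini–Marchesini model. Unless P = NP, no notions of controllability and observability that can be checked in polynomial time characterize minimal Roesser systems.

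## I. Introduction

The linear layers of a convolutional Neural Network are two-dimensional finite impulse response (FIR) filters. Gramlich, Pauli, Scherer, Allgöwer and Ebenbauer [1] realized these layers as Roesser systems [2] and obtained Lipschitz bounds that hold for every image size. Their representation now underlies methods for the analysis [3] and the design [4] of robust networks. The cost of these methods grows with the number of states, so one would like to use the smallest realization.

For 1-D systems, Kalman's theory [5] settles this matter. A realization is minimal if and only if it is controllable and observable. It can be computed by linear algebra over the field of the data, and it is unique up to a change of coordinates. The search for a 2-D counterpart goes back to Kung, Lévy, Morf and Kailath [6], who already noticed that complex coefficients can save states. As [1] points out, the problem has remained unsolved, and the known notions of 2-D controllability and observability do not characterize minimality. A lack of general algorithms has also been reported recently [7] for the model of Fornasini and Marchesini [8].

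Several special cases are understood. Minimal realizations are known for scalar FIR filters [9]. They are also known within the class of Roesser models whose two states are coupled in one direction only [10]. If the two shifts are treated as noncommuting variables, then Kalman's theory carries over [11], but savings that come from commuting the shifts are lost. Closest to the present work, Pauli, Gramlich and Allgöwer [12] give a compact realization of every convolutional layer. They prove that it is minimal for equal numbers of input and output channels, under a rank condition.

To our knowledge, the complexity of the general problem has not been determined. Neural Networks suggest where to look. Classical filter design deals with few channels and high orders, whereas convolutional layers have small kernels and many channels. We show that minimal realization in this regime is exactly as hard as solving polynomial equations.

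Section II states the problems. In Section III, we associate a 2-D transfer matrix with any pair of commuting matrices. Its realizations that attain a natural lower bound on the order correspond to the common solutions of two algebraic Riccati equations. Section IV encodes arbitrary polynomial equations in such Riccati equations and contains the main result, Theorem 2. Section V treats the Fornasini–Marchesini model, and Section VI gives examples.

We use several established ideas. Viewing a 2-D system as a 1-D system with rational coefficients is due to Eising [13] and Sontag [14]. The link between factorizations, invariant subspaces and Riccati equations is classical in one variable [15]. The formulation of Theorem 2 for all coefficient rings at once is modeled on results for tensor rank [16], [17]. That invariant subspaces can encode arbitrary varieties is known for quiver representations [18], and Theorem 3 is a universality theorem in the sense of Mnëv [19].

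## II. Convolutional layers and minimal 2-D systems

Throughout, $R$ is a subring of $\mathbb C$ containing $1$, and $\mathbb F$ is its field of fractions. The main cases are $R=\mathbb R$, $\mathbb Q$ and $\mathbb Z$. Ranks and subspaces are taken over $\mathbb F$. We write $z_1,z_2$ for the shifts and $s_k=z_k^{-1}$ for the delays.

A convolutional layer with an $(r_1+1)\times(r_2+1)$ kernel has the transfer matrix
$$
G=\sum_{j_1=0}^{r_1}\sum_{j_2=0}^{r_2}K(j_1,j_2)\,s_1^{j_1}s_2^{j_2},\qquad K(j_1,j_2)\in R^{c_{\rm out}\times c_{\rm in}}.
$$
A bias needs no state, so we omit it.

**Definition 1 (Roesser realization).** A realization of $G$ over $R$ is a system
$$
\begin{pmatrix}x_1(i_1+1,i_2)\\x_2(i_1,i_2+1)\\y(i_1,i_2)\end{pmatrix}
=\begin{pmatrix}A_{11}&A_{12}&B_1\\A_{21}&A_{22}&B_2\\C_1&C_2&D\end{pmatrix}
\begin{pmatrix}x_1(i_1,i_2)\\x_2(i_1,i_2)\\u(i_1,i_2)\end{pmatrix}
$$
with matrices over $R$ and states of dimensions $n_1,n_2$, such that
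$$
G=D+C\big(\operatorname{diag}(z_1I_{n_1},z_2I_{n_2})-A\big)^{-1}B. \tag{1}
$$
Its order is $n_1+n_2$. The least order is denoted by $\mu_R(G)$, and a realization of this order is called minimal over $R$. Two realizations are similar if they differ by separate invertible changes of coordinates in $x_1$ and in $x_2$.

We impose no structure on $A$. In particular, a realization of an FIR filter may contain feedback loops whose effects cancel.

**Problem 1.** Given a layer $G$ with an integer kernel and a number $n$, decide whether $\mu_R(G)\le n$.

**Problem 2.** Given such a layer and a realization with integer entries, decide whether the realization is minimal over $R$.

We compare these with the problem $\mathrm{EQ}(R)$ of deciding whether a finite system of polynomial equations with integer coefficients has a solution in $R$. The class ∃ℝ consists of the problems that reduce to $\mathrm{EQ}(\mathbb R)$ in polynomial time, and it contains NP (see [17]). The problem $\mathrm{EQ}(\mathbb Z)$ is Hilbert's tenth problem, which is undecidable [20]. One direction of the comparison is routine.

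**Lemma 1 (Realizations as solutions of equations).** Problem 1 and the complement of Problem 2 reduce to $\mathrm{EQ}(R)$ in polynomial time.

*Proof.* It suffices to treat Problem 1. Storing all delayed inputs shows that $\mu_R(G)\le c_{\rm in}(r_1+1)(r_2+1)$, so we may assume that $n$ is at most this number. By adding idle states, we may ask for order exactly $n$.

Fix $n_1+n_2=n$ and let $\Sigma=\operatorname{diag}(s_1I,s_2I)$. The difference of the two sides of (1), multiplied by $\det(I-\Sigma A)$, is a polynomial matrix in $s_1,s_2$ of total degree at most $n+r_1+r_2$. Hence (1) holds if and only if the Taylor coefficients of both sides agree up to that degree. Introduce the coefficients of $H=(I-\Sigma A)^{-1}\Sigma B$ up to that degree as further unknowns. Comparing coefficients in $H=\Sigma(AH+B)$ and $G=D+CH$ gives a system of quadratic equations of polynomial size.

Finally, merge the $n+1$ systems for the different values of $n_1$. To do so, multiply the equations of the $k$-th system by a new unknown $e_k$ and require $\sum_k e_k=1$. ∎

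For lower bounds, we eliminate $x_2$ as in [13], [14]. This turns a Roesser realization into a 1-D realization in the variable $z_1$ over the field $\mathbb F(z_2)$. It has $n_1$ states and the system matrix
$$
\Phi=\begin{pmatrix}A_{11}&B_1\\C_1&D\end{pmatrix}
+\begin{pmatrix}A_{12}\\C_2\end{pmatrix}(z_2I-A_{22})^{-1}\begin{pmatrix}A_{21}&B_2\end{pmatrix}. \tag{2}
$$
The same can be done with the indices exchanged. We then use two facts that hold over every field [5]. A controllable and observable 1-D realization has the least possible number of states, and every realization with that number of states is similar to it.

## III. Riccati equations for 2-D realizations

Fix $p,q\ge1$ and $d=p+q$. For $X\in R^{q\times p}$, define
$$
\Pi=\begin{pmatrix}I_p&0\end{pmatrix},\quad J=\begin{pmatrix}0\\I_q\end{pmatrix},\quad
\Gamma=\begin{pmatrix}I_p\\X\end{pmatrix},\quad W=\begin{pmatrix}-X&I_q\end{pmatrix}.
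$$
Then $\Gamma\Pi+JW=I_d$, and the kernel of $W$ is the range of $\Gamma$. For a $d\times d$ matrix $M$, let
$$
\operatorname{Ric}_M(X)=WM\Gamma=M_{21}+M_{22}X-XM_{11}-XM_{12}X.
$$
This matrix vanishes if and only if the range of $\Gamma$ is invariant under $M$. In that case, $WM=(WMJ)W$.

With two commuting matrices $M,N\in R^{d\times d}$, we associate
$$
G_{M,N}=\begin{pmatrix}(z_1I-N)^{-1}(s_2I-M)&s_2J\\ s_2\Pi&-s_2N_{12}\end{pmatrix},\qquad N_{12}=\Pi NJ. \tag{3}
$$
If $N^2=0$, then $(z_1I-N)^{-1}=s_1I+s_1^2N$, so (3) is a convolutional layer with a $3\times2$ kernel. If $N=0$, the kernel has size $2\times2$.

**Theorem 1 (Realizations and Riccati equations).** Let $MN=NM$.

(a) Every realization of $G_{M,N}$ has $n_1\ge d$ and $n_2\ge d$.

(b) A realization of order $2d$ over $R$ exists if and only if there is an $X\in R^{q\times p}$ with
$$
\operatorname{Ric}_M(X)=0,\qquad \operatorname{Ric}_N(X)=0. \tag{4}
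$$

(c) If $R$ is a field, the similarity classes of realizations of order $2d$ are in bijection with the solutions of (4). For $R=\mathbb R$, the bijection is a homeomorphism.

*Proof.* Write $s=s_2$.

*Step 1: lower bounds.* Over $\mathbb F(s)$, we have
$$
G_{M,N}=s\begin{pmatrix}0&J\\\Pi&-N_{12}\end{pmatrix}
+\begin{pmatrix}I\\0\end{pmatrix}(z_1I-N)^{-1}\begin{pmatrix}sI-M&0\end{pmatrix}. \tag{5}
$$
This 1-D realization is observable. It is controllable because $sI-M$ is invertible over $\mathbb F(s)$. Hence $n_1\ge d$.

Over $\mathbb F(z_1)$, the matrix $G_{M,N}$ is the sum of a term independent of $z_2$ and
$$
\begin{pmatrix}I\\\Pi(z_1I-N)\end{pmatrix}\,z_2^{-1}\,\begin{pmatrix}(z_1I-N)^{-1}&J\end{pmatrix},
$$
where we used $\Pi J=0$. Both outer factors have rank $d$. This is therefore a controllable and observable realization in $z_2$ with state matrix zero, and $n_2\ge d$. This proves (a).

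*Step 2: from a solution to a realization.* Let $X$ solve (4), and put $Y=WMJ$ and $Z=WNJ$. Then $WM=YW$ and $WN=ZW$. Consider the following system with states $x_1=(\xi,\xi')$ and $x_2=(\eta,\eta')$, input $(u,v)$ and output $(y,y')$:
$$
\begin{aligned}
z_1\xi&=\Pi N\Gamma\xi-N_{12}Y\xi'+\eta-\Pi Mu, &\qquad z_1\xi'&=Z\xi'+Wu,\\
z_2\eta&=N_{12}\xi'+\Pi u, & z_2\eta'&=\xi'+v,\\
y&=\Gamma\xi-JY\xi'+J\eta', & y'&=\eta-N_{12}\eta'.
\end{aligned} \tag{6}
$$
It has order $2d$ and entries in $R$.

Let $y_0=(z_1I-N)^{-1}(sI-M)u$. Since $\xi'=W(z_1I-N)^{-1}u$ and $M,N$ commute, we have $Wy_0=(sI-Y)\xi'$. Thus
$$
y_0=\Gamma\Pi y_0+J(sI-Y)\xi'.
$$
Insert this into the right side of $z_1\Pi y_0=\Pi Ny_0+\Pi(sI-M)u$. The result is the equation for $\xi$ in (6), with $\Pi y_0$ in place of $\xi$. Hence $\xi=\Pi y_0$. It follows that $y=y_0+sJv$ and $y'=s\Pi u-sN_{12}v$, so (6) realizes (3).

*Step 3: structure of an arbitrary realization of order $2d$.* By (a), $n_1=n_2=d$. Eliminating $x_1$ gives a minimal realization in $z_2$ with state matrix $A_{22}+A_{21}(z_1I-A_{11})^{-1}A_{12}$. By Step 1, this matrix is similar to zero, so it is zero. Letting $z_1\to\infty$ gives $A_{22}=0$. Therefore (2) reads
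$$
\Phi=\Phi_0+s\Phi_1,\qquad \Phi_1=\begin{pmatrix}A_{12}\\C_2\end{pmatrix}\begin{pmatrix}A_{21}&B_2\end{pmatrix},\qquad \operatorname{rank}\Phi_1\le d, \tag{7}
$$
where $\Phi_0$ and $\Phi_1$ are matrices over $R$.

The 1-D realization $\Phi$ is similar to (5) over $\mathbb F(s)$. So there is an invertible $T\in\mathbb F(s)^{d\times d}$ with
$$
\Phi=\begin{pmatrix}T^{-1}NT&S&0\\T&0&sJ\\0&s\Pi&-sN_{12}\end{pmatrix},\qquad S=T^{-1}(sI-M).
$$
By (7), the blocks $T=T_0+sT_1$, $S=S_0+sS_1$ and $T^{-1}NT$ are affine in $s$, with coefficients over $R$. Splitting the middle block row and the middle block column into sizes $p$ and $q$ gives
$$
\Phi_1=\begin{pmatrix}*&*&S_1J&0\\ \Pi T_1&0&0&0\\ *&0&0&I_q\\ 0&I_p&0&-N_{12}\end{pmatrix}.
$$
The last $d$ rows are independent, so they span the row space. They vanish in the third block column, whence $S_1J=0$. They are already independent on the second and fourth block columns, where the second block row vanishes. Hence $\Pi T_1=0$.

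*Step 4: from a realization to a solution.* The identity $TS=sI-M$ gives $T_1S_1=0$ and $T_0S_1+T_1S_0=I$. Together with Step 3, this yields
$$
\widehat T\begin{pmatrix}S_1\Pi^\top&S_0J\end{pmatrix}=\begin{pmatrix}I_p&*\\0&I_q\end{pmatrix},
\qquad\text{where }\ \widehat T=\begin{pmatrix}\Pi T_0\\J^\top T_1\end{pmatrix}.
$$
Thus $\det\widehat T$ is a unit of $R$, and $\widehat T$ is invertible over $R$. Take $\widehat Tx_1$ as the new state. This replaces $T$ by $T\widehat T^{-1}$, after which
$$
T=\begin{pmatrix}I_p&0\\X&sI-Y\end{pmatrix},\qquad T^{-1}=\begin{pmatrix}\Pi\\(sI-Y)^{-1}W\end{pmatrix} \tag{8}
$$
for some matrices $X,Y$ over $R$.

The lower block row of $S$ and the lower left block of $T^{-1}NT$ are, respectively,
$$
W+(sI-Y)^{-1}(YW-WM)\qquad\text{and}\qquad (sI-Y)^{-1}WN\Gamma.
$$
Both are polynomial in $s$, and a polynomial that tends to zero as $s\to\infty$ is zero. Hence $WM=YW$ and $WN\Gamma=0$. Since $W\Gamma=0$, the matrix $X$ solves (4). This proves (b).

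*Step 5: the bijection.* A similarity multiplies $T$ and $\widehat T$ from the right by the same constant matrix. So $X$ depends only on the similarity class, and it depends continuously on the realization. For the realization (6), the matrix $T$ already has the form (8), with the $X$ from which we started.

Conversely, $X$ determines $Y=WMJ$, hence the normalized $T$, and hence $\Phi$. Two factorizations (7) of the rank $d$ matrix $\Phi_1$ differ by a change of coordinates in $x_2$. Thus $X$ determines the similarity class. Since (6) is polynomial in $X$, the inverse map is continuous too. ∎

For $N=0$, the realization (6) has a simple meaning. One part of the channel space is delayed first along $i_2$ and then along $i_1$, and a complementary part is delayed in the opposite order. The matrix $X$ describes this splitting. Theorem 1 says that there is no other way to reach order $2d$.

## IV. The complexity of minimal realization

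It remains to see how hard the equations (4) can be. It is convenient to drop the normalization of $\Pi$ for a moment.

**Definition 2 (Invariant right inverse).** A *triple* $(M,N,\Pi)$ consists of commuting square integer matrices $M,N$ with $N^2=0$, and an integer matrix $\Pi$ with $p$ rows acting on the same space. An *invariant right inverse* over $R$ is a matrix $\Gamma$ over $R$ with $\Pi\Gamma=I_p$ whose range is invariant under $M$ and $N$.

For $\Pi=(I_p\ \ 0)$, invariant right inverses are the same as solutions of (4).

We begin with $N=0$. An instance of *three-dimensional matching* consists of disjoint sets $\Omega_1,\Omega_2,\Omega_3$ of size $k$ and a list $t_1,\dots,t_m\in\Omega_1\times\Omega_2\times\Omega_3$. A perfect matching is a sublist that covers each of the $3k$ elements exactly once. Deciding whether one exists is NP-complete [21].

**Lemma 2 (Encoding matchings).** From such an instance one can compute in polynomial time a triple $(M,0,\Pi)$ whose invariant right inverses, over any $R$, are in bijection with the perfect matchings. The eigenvalues of $M$ are $1,\dots,m$.

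*Proof.* Use basis vectors $g_{j,l}$ for $1\le j\le m$ and $1\le l\le3$. Put
$$
Mg_{j,l}=j\,g_{j,l}+g_{j,l-1},\qquad g_{j,0}=0.
$$
Let $p=3k$, and let $\Pi g_{j,l}$ be the unit vector indexed by the $l$-th entry $t_{j,l}$ of $t_j$.

The matrix $M$ has one Jordan block for each eigenvalue. Its invariant subspaces are therefore the spaces $U=\operatorname{span}\{g_{j,l}:l\le h_j\}$ with $h_j\in\{0,1,2,3\}$. The map $\Pi$ is a bijection from $U$ to $\mathbb F^p$ if and only if the entries $t_{j,l}$ with $l\le h_j$ list every element exactly once. In that case its inverse has entries $0$ and $1$. Moreover, for each $l$, exactly $k$ indices then satisfy $h_j\ge l$. This forces $h_j\in\{0,3\}$, and the indices with $h_j=3$ form a perfect matching. Every perfect matching arises in this way. ∎

A second matrix allows us to encode arbitrary equations.

**Lemma 3 (Encoding polynomial equations).** From a system of integer polynomial equations one can compute in polynomial time a triple $(M,N,\Pi)$, with $M$ nilpotent, such that the following holds for every $R$. The triple has an invariant right inverse over $R$ if and only if the system has a solution in $R$.

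*Proof.* Introduce a variable for each intermediate product. We may then assume that the system consists of affine equations and equations $x_ix_j=x_k$. The new variables are integer polynomials in the old ones, so the solution sets correspond over every $R$.

*Step 1: proportionality conditions.* Consider vectors with $\nu$ coordinates: two coordinates $a,b$, one coordinate for each variable $x_i$, and two further coordinates $c,c'$ for each product equation. We seek two such vectors $\alpha,\beta$ with
$$
(a,b)(\alpha)=(1,0),\qquad (a,b)(\beta)=(0,1). \tag{9}
$$
A pair $(\varphi,\psi)$ of integer linear forms imposes the condition
$$
\psi(\alpha)=\lambda\varphi(\alpha),\qquad \psi(\beta)=\lambda\varphi(\beta)\qquad\text{for some }\lambda\in\mathbb F. \tag{10}
$$
The pair $(b,\psi)$ says $\psi(\alpha)=0$, and the pair $(a,\psi)$ says $\psi(\beta)=0$. We use the following pairs.

- For each variable, we use $(a+b,x_i)$. This says $x_i(\alpha)=x_i(\beta)$.
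- For each affine equation $\ell(x)=e$, we use $(b,\ell-ea)$.
- For each equation $x_ix_j=x_k$, we use $(b,c-a)$, $(b,c'-x_i)$, $(a,c-x_j)$, $(a,c'-x_k)$ and $(c,c')$. The first four say that $(c,c')(\alpha)=(1,x_i)$ and $(c,c')(\beta)=(x_j,x_k)$. The last then says $x_ix_j=x_k$.

Number all these pairs as $(\varphi_j,\psi_j)$, $j=1,\dots,m$. If $\alpha,\beta$ satisfy (9) and all conditions (10), then $x(\alpha)$ solves the system. Conversely, a solution $x$ uniquely determines such $\alpha,\beta$ and the factors $\lambda_1,\dots,\lambda_m$, and these are integer polynomials in $x$.

*Step 2: the triple.* Put $h=2\nu-1$ and consider the space
$$
\mathbb F^\nu\oplus\mathbb F^{2m}\oplus\dots\oplus\mathbb F^{2m},
$$
whose summands we call levels $0,1,\dots,h$. Define
$$
\Psi=(\varphi_1,\dots,\varphi_m,\psi_1,\dots,\psi_m):\mathbb F^\nu\to\mathbb F^{2m},\qquad \Delta=\operatorname{diag}(1,\dots,m).
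$$
The matrix $M$ maps level $0$ to level $1$ by $\Psi$. It maps level $i$ identically to level $i+1$ for $1\le i<h$, and it annihilates level $h$. Let $\Lambda$ act as zero on level $0$ and as $\operatorname{diag}(\Delta,\Delta)$ on each other level, and set
$$
N=\Lambda M^\nu.
$$
The matrices $M$ and $\Lambda$ commute on the levels $1,\dots,h$, which contain the range of $M$. Hence $MN=NM$ and $N^2=\Lambda^2M^{2\nu}=0$.

Finally, $\Pi$ selects the coordinates $a,b$ of level $0$ and the first $m$ coordinates of each other level. Thus $p=2+hm$.

*Step 3: sufficiency.* Given a solution over $R$, let $\Gamma$ be block diagonal with respect to the levels. Its block at level $0$ is $(\alpha\ \ \beta)$, and its other blocks are
$$
\begin{pmatrix}I_m\\\operatorname{diag}(\lambda_1,\dots,\lambda_m)\end{pmatrix}.
$$
Then $\Pi\Gamma=I$. The range of $\Gamma$ is invariant under $M$ by (10). It is also invariant under $\Lambda$, and hence under $N$.

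*Step 4: necessity.* Let $\Gamma$ be any invariant right inverse over $R$, with range $U$. Let $U_i$ be the space of level $i$ components of those vectors in $U$ whose levels $0,\dots,i-1$ vanish. Then $\sum_i\dim U_i=p$. Invariance under $M$ and $N$ gives
$$
\Psi U_0\subseteq U_1\subseteq\dots\subseteq U_h,\qquad \Lambda U_{\nu-1}\subseteq U_h.
$$
Since $\Pi$ is injective on $U$, the first $m$ coordinates determine a vector of $U_h$. In particular, $\dim U_h\le m$. Now
$$
\sum_{i=1}^h(m-\dim U_i)=\dim U_0-2\le\nu-2. \tag{11}
$$
The summands are nonnegative integers and do not increase with $i$. They therefore vanish for $i\ge\nu-1$.

It follows that $U_{\nu-1}=U_h$. This space has dimension $m$ and is invariant under $\Lambda$. It is thus the graph of an $m\times m$ matrix that commutes with $\Delta$, that is, of a diagonal matrix $\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. We conclude that
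$$
\psi_j(w)=\lambda_j\varphi_j(w)\qquad\text{for all }w\in U_0\text{ and all }j. \tag{12}
$$
The level $0$ components $\alpha,\beta$ of the first two columns of $\Gamma$ lie in $U_0$, have entries in $R$, and satisfy (9). By (12) and Step 1, $x(\alpha)$ is a solution in $R$. ∎

We now return to convolutional layers. One additional Jordan block normalizes $\Pi$ and supplies a realization that is at most one state too large.

**Theorem 2 (Minimal realization encodes all polynomial equations).**

(a) From a system of integer polynomial equations one can compute in polynomial time a number $d$, a layer $G$ with an integer $3\times2$ kernel, and an integer realization of $G$ of order $2d+1$, such that for every $R$,
$$
\mu_R(G)=\begin{cases}2d&\text{if the system has a solution in }R,\\2d+1&\text{otherwise.}\end{cases}
$$

(b) From an instance of three-dimensional matching one can compute the same data with a $2\times2$ kernel. For every $R$, we then have $\mu_R(G)=2d$ if a perfect matching exists, and $\mu_R(G)=2d+1$ otherwise.

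*Proof.* Start from the triple of Lemma 3 for (a), and from that of Lemma 2 for (b). Append basis vectors $g_0,\dots,g_p$ and set
$$
Mg_0=-g_0,\quad Ng_0=0,\quad \Pi g_0=0,
$$
$$
Mg_l=-g_l+g_{l-1},\quad Ng_l=0,\quad \Pi g_l=e_l\qquad(1\le l\le p),
$$
where $e_l$ is the $l$-th unit vector.

The eigenvalue $-1$ does not occur in the original $M$. Hence every invariant subspace is the direct sum of a subspace of the original space and an invariant subspace of the new Jordan block. If the latter is nonzero, it contains $g_0\in\ker\Pi$. So the invariant right inverses are those of the original triple, extended by zero rows.

Now pass to the basis consisting of $g_1,\dots,g_p$, then $g_0$, and then $w-\sum_l(\Pi w)_lg_l$ for each original basis vector $w$. This change of basis is invertible over $\mathbb Z$, and it gives $\Pi=(I_p\ \ 0)$. Let $d$ be the dimension of the enlarged space, and let $G=G_{M,N}$. By Theorem 1, $\mu_R(G)\ge2d$, with equality exactly in the stated case.

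It remains to construct a realization of order $2d+1$. Obtain $M'$ from $M$ by deleting, in the appended Jordan block, the term $g_0$ from $Mg_1$. Then $M'$ commutes with $N$, and $\operatorname{span}(g_1,\dots,g_p)$ is invariant under both matrices. Thus (6) with $X=0$ is an integer realization of $G_{M',N}$ of order $2d$.

We have $M-M'=g_0f^\top$ for an integer vector $f$, and $Ng_0=0$. Hence the only nonzero block of $G_{M,N}-G_{M',N}$ is $-s_1g_0f^\top$. This term is realized with one more state. ∎

**Corollary 1 (Complexity of Problems 1 and 2).**

1. Over $\mathbb R$, Problem 1 and the complement of Problem 2 are ∃ℝ-complete.
2. Over $\mathbb Z$, both problems are undecidable.
3. Over $\mathbb Q$, each problem is decidable if and only if Hilbert's tenth problem over $\mathbb Q$ is decidable.
4. Over every $R$, Problem 1 is NP-hard and Problem 2 is coNP-hard.

Statements 1–3 hold already for $3\times2$ kernels, and statement 4 holds for $2\times2$ kernels.

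*Proof.* Combine Theorem 2 with Lemma 1. ∎

The kernel size in statement 4 cannot be reduced further, because a $k\times1$ kernel is a 1-D system. Padding with zeros extends all four statements to the usual $3\times3$ kernels. The hardness statements also apply to general 2-D transfer matrices, and to linear fractional representations with two commuting parameters.

Statement 4 explains why no analogue of Kalman's test has been found. Unless P = NP, no condition that can be checked in polynomial time is equivalent to minimality. Unless NP = coNP, minimal realizations do not even have proofs of their minimality that are always short and efficiently checkable.

The other half of Kalman's theorem says that the minimal realizations, taken modulo similarity, form a single point. In two dimensions this space can have the topology of any real algebraic set, up to homotopy.

**Theorem 3 (The space of minimal realizations).** For every nonempty real algebraic set $V$ defined over $\mathbb Q$, there is a layer with an integer $3\times2$ kernel whose minimal real realizations, modulo similarity, form a space homotopy equivalent to $V$.

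*Proof.* Apply Theorem 2(a) to equations for $V$. By its proof and Theorem 1(c), the space in question is homeomorphic to the set of real invariant right inverses $\Gamma$ in Lemma 3. We continue in the notation of that lemma.

Suppose that $w\in U_0$ satisfies $a(w)=b(w)=0$. Applying (12) to the pairs $(a+b,x_i)$, $(b,c-a)$ and $(b,c'-x_i)$ gives $w=0$. Hence $\dim U_0=2$, and (11) shows that $U_i=U_h$ for all $i\ge1$.

By counting dimensions, $\Pi$ therefore maps the vectors of $U$ supported on levels $i,\dots,h$ onto all vectors of $\mathbb R^p$ supported on these levels. So $\Gamma$ is block lower triangular. Its block diagonal part is the matrix constructed in Step 3 from the solution $x(\alpha)$.

For $t\in[0,1]$, let $\Gamma_t$ be obtained by multiplying each block $(i,j)$ with $i>j$ by $t^{i-j}$. Then $\Pi\Gamma_t=I$. For $t>0$, the range of $\Gamma_t$ is obtained from $U$ by scaling level $i$ by $t^i$. This scaling conjugates $M$ to $tM$ and $N$ to $t^\nu N$, so it preserves invariance. Thus $\Gamma_t$ is a deformation retraction onto the set of matrices from Step 3, and that set is homeomorphic to $V$. ∎

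## V. Convolutional layers as Fornasini–Marchesini systems

One might hope that the difficulty comes from splitting the state into two parts. The model of [8] has a single state $x$, governed by
$$
x=s_1(A_1x+B_1u)+s_2(A_2x+B_2u),\qquad y=Cx+Du. \tag{13}
$$
Its minimal order is also controlled by a Riccati equation.

**Theorem 4 (Fornasini–Marchesini realizations).** Over any field $\mathbb F\subseteq\mathbb C$, it is NP-hard to compute the least state dimension of a realization (13) of a layer with a rational $3\times3$ kernel.

*Proof.* Take an instance of three-dimensional matching in which every element occurs, and list each $t_j$ twice. Let $(M,0,\Pi)$ be the triple of Lemma 2.

We first show that $\ker\Pi+M\ker\Pi$ is the whole space. A linear form that vanishes on this sum can be written as $w^\top\Pi$, where $w^\top\Pi M=\tilde w^\top\Pi$ for some $\tilde w$. Evaluate this identity at $g_{j,l}-g_{j',l}$, where $j\ne j'$ and $t_j=t_{j'}$. The result is $(j-j')\,w(t_{j,l})=0$. Hence $w=0$.

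After a rational change of basis, we thus have $\Pi=(I_p\ \ 0)$ and $\operatorname{rank}(J\ \ MJ)=d$. Let $\mathcal L$ be the space of vectors $s_1\alpha+s_2\beta$ with $\alpha,\beta\in\mathbb F^q$. The map
$$
\theta:\mathcal L\to\mathbb F^d,\qquad \theta(s_1\alpha+s_2\beta)=J\beta-MJ\alpha
$$
is onto. We apply it to matrices column by column. Compute matrices $L_0,L_1,L_2$ with rational coefficients and columns in $\mathcal L$, such that the columns of $L_0$ form a basis of $\ker\theta$ and
$$
\theta(L_1)=\Pi^\top,\qquad\theta(L_2)=M\Pi^\top.
$$
Put $Q=s_1L_1+s_2L_2$ and $G=(Q\ \ L_0)^\top$. This layer has total degree at most two. Let $\rho$ be the dimension of the $\mathbb F$-span of the columns of $Q$. We claim that the least state dimension is
$$
\rho+(2q-d)+p+\min_{X\in\mathbb F^{q\times p}}\operatorname{rank}\operatorname{Ric}_M(X). \tag{14}
$$

The representations $Q=s_1L_1'+s_2L_2'$ with columns in $\mathcal L$ are exactly those with $L_1'=L_1+s_2X$ and $L_2'=L_2-s_1X$. For these, $\theta(L_1')=\Gamma$ and $\theta(L_2')=M\Gamma$. The span $\mathcal L_X$ of the columns of $L_0,L_1',L_2'$ therefore has dimension
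$$
(2q-d)+\operatorname{rank}(\Gamma\ \ M\Gamma)=(2q-d)+p+\operatorname{rank}\operatorname{Ric}_M(X).
$$
Take as states the signals $f^\top u$, where $f$ runs through a basis of $\mathcal L_X$ and a basis of the column span of $Q$. This gives a realization (13), so (14) is an upper bound.

Conversely, consider any realization and write $x=Hu$. The matrix $H$ is a power series in $s_1,s_2$ without constant term, and $D=0$. The $\mathbb F$-span $\mathcal X$ of the columns of $H^\top$ contains the columns of $Q$ and $L_0$. Let $\mathcal X_1$ be the space of linear parts of the elements of $\mathcal X$. The columns of $Q$ have no linear part, so $\dim\mathcal X\ge\rho+\dim\mathcal X_1$.

Compare the quadratic terms in
$$
G=s_1C(A_1H+B_1)+s_2C(A_2H+B_2).
$$
This gives $Q=s_1L_1'+s_2L_2'$ with all columns of $L_1',L_2'$ in $\mathcal X_1$. Thus $\mathcal X_1\supseteq\mathcal L_X$ for some $X$, which proves (14). By Lemma 2, the minimum in (14) is zero exactly when a perfect matching exists. ∎

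## VI. Minimal realization examples

**Example 1 (Three channels).** Let $p=q=1$, $N=0$ and $M=\left(\begin{smallmatrix}0&1\\\kappa&0\end{smallmatrix}\right)$ with $\kappa\in\mathbb Z$. Then $\operatorname{Ric}_M(X)=\kappa-X^2$, and
$$
G=\begin{pmatrix}s_1s_2&-s_1&0\\-\kappa s_1&s_1s_2&s_2\\s_2&0&0\end{pmatrix}.
$$
If $X^2=\kappa$, then (6) uses the four states
$$
\eta=s_2u_1,\quad \xi=s_1(\eta-u_2),\quad \xi'=s_1(u_2-Xu_1),\quad \eta'=s_2(\xi'+u_3).
$$
The outputs are $\xi$, $X(\xi+\xi')+\eta'$ and $\eta$. Five states always suffice, since one can take $X=0$ and also store $s_1u_1$.

By Theorem 1, $\mu_R(G)=4$ if $\kappa$ is a square in $R$, and $\mu_R(G)=5$ otherwise. For $\kappa=2$, every minimal real realization of this integer layer therefore has an irrational entry.

**Example 2 (Any algebraic number can be required).** Let $\vartheta$ be a real root of a nonzero integer polynomial $f$. Choose rational numbers $l<\vartheta<r$ such that $[l,r]$ contains no other root. After clearing denominators, apply Theorem 2(a) to
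$$
f(x)=0,\qquad (x-l)(r-x)=y^2.
$$
This system has a real solution, so the resulting layer has $\mu_{\mathbb R}(G)=2d$. Let $R$ be the ring generated by the entries of any minimal real realization. By the theorem, the system has a solution in $R$, and hence $\vartheta\in R$. In particular, minimal realizations of integer layers cannot in general be expressed by radicals.

## VII. Conclusion

Finding the smallest Roesser realization of a convolutional layer is equivalent to solving polynomial equations over the ring of admissible coefficients. The equivalence holds for kernels no larger than those used in practice. It rules out an efficient general algorithm and an efficient minimality test for 2-D systems unless P = NP, and over the integers it rules out any algorithm.

These are worst-case statements about exact minimality, and the number of channels in the reductions grows with the instance. They do not conflict with the positive results of [9] and [12]. The hard instances built here have a known realization within one state of the optimum. How well the minimal order can be approximated in general remains open.

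## References

[1] D. Gramlich, P. Pauli, C. W. Scherer, F. Allgöwer and C. Ebenbauer, "Convolutional Neural Networks as 2-D systems," arXiv:2303.03042, 2023.

[2] R. P. Roesser, "A discrete state-space model for linear image processing," *IEEE Trans. Automat. Control*, vol. 20, 1975.

[3] P. Pauli, D. Gramlich and F. Allgöwer, "Lipschitz constant estimation for general neural network architectures using control tools," arXiv:2405.01125, 2024.

[4] P. Pauli, R. Wang, I. R. Manchester and F. Allgöwer, "LipKernel: Lipschitz-bounded convolutional neural networks via dissipative layers," arXiv:2410.22258, 2024.

[5] R. E. Kalman, P. L. Falb and M. A. Arbib, *Topics in Mathematical System Theory*. McGraw-Hill, 1969, ch. 10.

[6] S.-Y. Kung, B. C. Lévy, M. Morf and T. Kailath, "New results in 2-D systems theory, Part II," *Proc. IEEE*, vol. 65, 1977.

[7] Z. Abreu, E. Junghans, J. Lieb and R. Pinto, "Error-correction decoding for 2D convolutional codes with a generalized Viterbi algorithm," arXiv:2610.27978, 2026.

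[8] E. Fornasini and G. Marchesini, "Doubly-indexed dynamical systems: State-space models and structural properties," *Math. Systems Theory*, vol. 12, 1978.

[9] S. J. Varoufakis, P. N. Paraskevopoulos and G. E. Antoniou, "On the minimal state-space realizations of all-pole and all-zero 2-D systems," *IEEE Trans. Circuits Syst.*, vol. 34, 1987.

[10] T. Hinamoto, "Realizations of a state-space model from two-dimensional input-output map," *IEEE Trans. Circuits Syst.*, vol. 27, 1980.

[11] J. A. Ball, G. Groenewald and T. Malakorn, "Structured noncommutative multidimensional linear systems," *SIAM J. Control Optim.*, vol. 44, 2005.

[12] P. Pauli, D. Gramlich and F. Allgöwer, "State space representations of the Roesser type for convolutional layers," arXiv:2403.11938, 2024.

[13] R. Eising, "Realization and stabilization of 2-D systems," *IEEE Trans. Automat. Control*, vol. 23, 1978.

[14] E. D. Sontag, "On first-order equations for multidimensional filters," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 26, 1978.

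[15] H. Bart, I. Gohberg, M. A. Kaashoek and P. Van Dooren, "Factorizations of transfer functions," *SIAM J. Control Optim.*, vol. 18, 1980.

[16] Y. Shitov, "How hard is the tensor rank?," arXiv:1611.01559, 2016.

[17] M. Schaefer and D. Štefankovič, "The complexity of tensor rank," *Theory Comput. Syst.*, vol. 62, 2018.

[18] M. Reineke, "Every projective variety is a quiver Grassmannian," *Algebr. Represent. Theory*, vol. 16, 2013.

[19] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," in *Lecture Notes in Math.*, vol. 1346. Springer, 1988.

[20] Y. V. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.

[21] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972.
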